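# A Short Convergence Proof for the Interior Proximal Extragradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence theorem of Nguyen, Strodiot and Nguyen for the interior proximal extragradient method on a polyhedron. The equilibrium function is continuous, convex in its second variable and of Lipschitz type, and the kernel parameters satisfy $\nu>5\mu$. As in the original proof, the dual problem must have a solution, which holds for every solvable pseudomonotone problem. The argument consists in evaluating one inequality at two points. It gives the original descent estimate with the same constants, and it covers all stepsizes that are bounded away from zero and do not exceed the original upper bound. We also give a short proof for the linesearch variant, where the function is defined on a neighborhood of the polyhedron and no Lipschitz-type condition is needed.

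**Keywords** Equilibrium problems, extragradient method, interior proximal method, logarithmic-quadratic kernel, Armijo linesearch.

## 1 Introduction

Given a set $C\subset\mathbb R^n$ and a function $f:C\times C\to\mathbb R$, the equilibrium problem EP of Blum and Oettli [3] asks for a point $x^*\in C$ with
$$f(x^*,y)\ge 0\quad\forall y\in C.$$
Its dual asks for $x^*\in C$ with $f(y,x^*)\le0$ for all $y\in C$. We write $S^*$ and $S_d^*$ for the two solution sets. Throughout, $f$ is continuous, $f(x,x)=0$, and $f(x,\cdot)$ is convex for each $x\in C$. The feasible set is a polyhedron $C=\{x\mid Ax\le b\}$ with nonempty interior, where $A$ has rank $n$ and nonzero rows $a_1,\dots,a_m$. We use the slacks $l_j(x)=b_j-\langle a_j,x\rangle$ and the norm $\|x\|_A=\|Ax\|$. If $f$ is pseudomonotone, meaning that $f(x,y)\ge0$ implies $f(y,x)\le0$, then $S^*\subset S_d^*$.

Korpelevich's extragradient method [10] was carried over to equilibrium problems by Flåm and Antipin [7] and by Tran, Muu and Nguyen [15]. The analysis in [15] rests on Mastroeni's Lipschitz-type condition [12], which we write as follows: for some $L_1,L_2>0$,
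$$f(x,z)-f(x,y)-f(y,z)\le L_1\|y-x\|_A^2+L_2\|z-y\|_A^2\quad\forall x,y,z\in C.\tag{1}$$

To remove the constraints from the subproblems, Nguyen, Strodiot and Nguyen [14] combined this method with the interior distances of Auslender, Teboulle and Ben-Tiba [2] (see [1], [11] for related interior schemes). These distances are built from a kernel
$$\varphi(t)=\mu h(t)+\frac\nu2(t-1)^2,\qquad \nu>\mu>0,$$
where $h$ is closed, proper and convex, and is differentiable on $\operatorname{int}\operatorname{dom}h=(0,+\infty)$. Of the remaining conditions imposed in [14], we need only
$$h(1)=0,\qquad \lim_{t\to0^+}h'(t)=-\infty,\qquad 1-\frac1t\le h'(t)\le t-1\quad\forall t>0.\tag{2}$$
The standard example is $h(t)=t-\log t-1$. For $x\in\operatorname{int}C$ and $y\in C$, put
$$D(y,x)=\sum_{j=1}^m l_j(x)^2\,\varphi\Big(\frac{l_j(y)}{l_j(x)}\Big).$$
By (2), $h'(1)=0$ and so $h\ge0$. Thus $D(x,x)=0$, and $D(\cdot,x)$ is the sum of $\frac\nu2\|\cdot-x\|_A^2$ and a nonnegative closed convex function.

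Our purpose is to simplify the proof of the main result of [14], Theorem 2.2 there and Theorem 2.1 below. The original proof imports a three-point inequality for $D$ and a subdifferential characterization of the proximal step. It then passes between squared distances and inner products four times, and ends with the Cauchy–Schwarz and Young inequalities. Here the facts needed about $D$ are proved directly, by one-variable arguments. The theorem then comes from a single inequality, (8). Evaluated at a dual solution, it gives the descent estimate through one use of the parallelogram law. Evaluated at the predicted point, it makes the descent uniform in the stepsize. This second step also fills a gap in [14] (see Remark 2.1).

Several ingredients are known. The three-point inequality, Lemma 2.1(ii), and the way of deriving it from (2) go back to [2]; see also [4]. Adding the optimality conditions of the two steps is the device of Nemirovski's mirror-prox analysis [13], of which particularly short forms are [5, Proposition 1] and [6, Lemma 4.2]. Those results concern Bregman distances, for which the terms measuring the full step $x^{k+1}-x^k$ cancel. For $D$ they do not cancel. What we add is the treatment of the leftover term: we complete it to a square and bound that square from below by a contraction estimate, whose analogue for variational inequalities is classical [10], [13].

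Section 2 contains the whole proof of the main theorem. Section 3 treats the linesearch algorithm of [14].

## 2 The interior extragradient algorithm

We begin with the two properties of $D$ that will be used. The gradient in the first variable is denoted by $\nabla_1$.

**Lemma 2.1.** *Let $x,y,y'\in\operatorname{int}C$ and $z\in C$. Then*

*(i)* $\langle\nabla_1D(y',x)-\nabla_1D(y,x),y'-y\rangle\ge\nu\|y'-y\|_A^2$;

*(ii)* $\langle\nabla_1D(y,x),y-z\rangle\ge\frac{\nu+\mu}2\big(\|y-z\|_A^2-\|x-z\|_A^2\big)+\frac{\nu-\mu}2\|y-x\|_A^2$.

*Proof.* Part (i) holds because $D(\cdot,x)-\frac\nu2\|\cdot-x\|_A^2$ is convex.

For (ii), let $u,v>0$ and $s\ge0$ be the $j$-th slacks of $x,y,z$. By (2),
$$v\,h'(v/u)\ge v-u\ge u\,h'(v/u).$$
Multiplying the first inequality by $u$ and the second by $s$, we get $u\,h'(v/u)(v-s)\ge(v-u)(u-s)$. Hence
$$\begin{aligned}u\,\varphi'(v/u)(v-s)&\ge(v-u)\big[\nu(v-s)+\mu(u-s)\big]\\&=\tfrac{\nu+\mu}2\big[(v-s)^2-(u-s)^2\big]+\tfrac{\nu-\mu}2(v-u)^2.\end{aligned}$$
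Summing over $j$ gives (ii). ∎

Next, a single difference quotient shows that a proximal step stays in the interior and gives its optimality condition.

**Lemma 2.2.** *Let $F:C\to\mathbb R$ be convex and continuous, and let $x\in\operatorname{int}C$. Then $F+D(\cdot,x)$ has a unique minimizer $y$ on $C$. Moreover, $y\in\operatorname{int}C$ and*
$$F(z)-F(y)\ge\langle\nabla_1D(y,x),y-z\rangle\quad\forall z\in C.$$

*Proof.* The objective is lower semicontinuous, strongly convex and finite at $x$, so it has a unique minimizer $y$. For $z\in C$ and $t\in(0,1)$, put $y_t=y+t(z-y)$. Convexity of $F$ and minimality of $y$ give
$$F(z)-F(y)\ge\frac{F(y_t)-F(y)}t\ge\frac{D(y,x)-D(y_t,x)}t.\tag{3}$$
Take $z=x$ and let $t\to0^+$. An index $j$ with $l_j(y)>0$ contributes to the last quotient a term with a finite limit. An index with $l_j(y)=0$ would contribute
$$l_j(x)^2\,\frac{\varphi(0)-\varphi(t)}t\ge-l_j(x)^2\varphi'(t)\to+\infty,$$
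which (3) forbids. So $y\in\operatorname{int}C$. Now let $t\to0^+$ in (3) with $z$ arbitrary. ∎

By Lemma 2.2, the following algorithm from [14] is well defined and its iterates lie in $\operatorname{int}C$.

**Algorithm IPE.**

**Step 0.** Fix $x^0\in\operatorname{int}C$ and stepsizes $c_k>0$. Put $k=0$.

**Step 1.** Compute
$$y^k=\arg\min_y\{c_kf(x^k,y)+D(y,x^k)\},\tag{4}$$
and stop if $y^k=x^k$.

**Step 2.** Compute
$$x^{k+1}=\arg\min_y\{c_kf(y^k,y)+D(y,x^k)\},\tag{5}$$
and repeat from Step 1 with $k+1$ in place of $k$.

The next statement justifies the stopping test. It involves only Step 1, so it will serve in Section 3 as well.

**Proposition 2.1.** *Let $x^k\in\operatorname{int}C$, and let $y^k$ be given by (4). If $y^k=x^k$, then $x^k\in S^*$. If $c_k\ge c>0$ for all $k$ and $y^k-x^k\to0$, then all limit points of $\{x^k\}$ lie in $S^*$.*

*Proof.* By Lemmas 2.2 and 2.1(ii),
$$f(x^k,z)-f(x^k,y^k)\ge\frac{\nu+\mu}{2c_k}\big(\|y^k-z\|_A^2-\|x^k-z\|_A^2\big)\quad\forall z\in C.\tag{6}$$
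In the first case this reads $f(x^k,z)\ge0$. In the second, passing to the limit along a subsequence $x^{k_j}\to\bar x$ gives $f(\bar x,z)\ge0$. ∎

We may therefore suppose that the algorithm does not stop. Here is the main theorem.

**Theorem 2.1.** *Let $\nu>5\mu$, let $f$ satisfy (1), and let $\{x^k\}$, $\{y^k\}$ be generated by Algorithm IPE.*

*(i) For $x^*\in S_d^*$, put $\Delta(x)=\big(\frac12+\frac\mu{\nu-\mu}\big)\|x-x^*\|_A^2$. Then*
$$\Delta(x^k)-\Delta(x^{k+1})\ge\Big(\frac12-\frac{2\mu+c_kL_1}{\nu-\mu}\Big)\|y^k-x^k\|_A^2+\Big(\frac12-\frac{\mu+c_kL_2}{\nu-\mu}\Big)\|x^{k+1}-y^k\|_A^2.\tag{7}$$

*(ii) Suppose that $S_d^*\ne\emptyset$ and*
$$0<c\le c_k\le\min\Big\{\frac{\nu-5\mu}{2L_1},\frac{\nu-3\mu}{2L_2}\Big\}\quad\forall k.$$
*Then $\{x^k\}$ is bounded and its limit points solve EP. If also $S_d^*=S^*$, then $\{x^k\}$ converges to a solution of EP.*

*Proof.* Write $x,y,x^+$ for $x^k,y^k,x^{k+1}$, and put
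$$p=y-x,\qquad q=x^+-y,\qquad E=c_kL_1\|p\|_A^2+c_kL_2\|q\|_A^2.$$
For any $z\in C$, Lemma 2.2 applied to (4) and (5) gives
$$\begin{aligned}c_k\big[f(x,x^+)-f(x,y)\big]&\ge\langle\nabla_1D(y,x),y-x^+\rangle,\\ c_k\big[f(y,z)-f(y,x^+)\big]&\ge\langle\nabla_1D(x^+,x),x^+-z\rangle.\end{aligned}$$
Adding these and using (1), we obtain
$$E+c_kf(y,z)\ge\langle\nabla_1D(y,x),y-x^+\rangle+\langle\nabla_1D(x^+,x),x^+-z\rangle.\tag{8}$$

(i) Take $z=x^*$ in (8), so that $f(y,z)\le0$. By Lemma 2.1(ii), the two inner products are at least
$$\tfrac{\nu+\mu}2\big(\|q\|_A^2-\|p+q\|_A^2\big)+\tfrac{\nu-\mu}2\|p\|_A^2\quad\text{and}\quad(\nu-\mu)\big[\Delta(x^+)-\Delta(x)\big]+\tfrac{\nu-\mu}2\|p+q\|_A^2,$$
respectively. Therefore
$$\begin{aligned}(\nu-\mu)\big[\Delta(x)-\Delta(x^+)\big]&\ge\tfrac{\nu-\mu}2\|p\|_A^2+\tfrac{\nu+\mu}2\|q\|_A^2-E-\mu\|p+q\|_A^2\\&=\tfrac{\nu-5\mu}2\|p\|_A^2+\tfrac{\nu-3\mu}2\|q\|_A^2-E+\mu\|p-q\|_A^2,\end{aligned}\tag{9}$$
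where the equality is the parallelogram law. Dropping the last square and dividing by $\nu-\mu$ gives (7).

(ii) Take $z=y$ in (8). Lemma 2.1(i) and the bound on $c_k$ give, in turn,
$$\nu\|q\|_A^2\le E\le\tfrac{\nu-5\mu}2\|p\|_A^2+\tfrac{\nu-3\mu}2\|q\|_A^2.$$
Thus $\|q\|_A\le\rho\|p\|_A$ with $\rho=\sqrt{(\nu-5\mu)/(\nu+3\mu)}<1$. Fix $x^*\in S_d^*$. Inserting the upper bound for $E$ into (9), we find
$$(\nu-\mu)\big[\Delta(x^k)-\Delta(x^{k+1})\big]\ge\mu\|p-q\|_A^2\ge\mu(1-\rho)^2\|y^k-x^k\|_A^2.\tag{10}$$
So the nonnegative sequence $\{\Delta(x^k)\}$ is nonincreasing, $\{x^k\}$ is bounded, and $y^k-x^k\to0$. By Proposition 2.1, every limit point $\bar x$ lies in $S^*$.

If $S_d^*=S^*$, we may take $x^*=\bar x$. Then $\|x^k-\bar x\|_A$ is nonincreasing and has a subsequence tending to zero, so $x^k\to\bar x$. ∎

**Remark 2.1.** In [14], the constants $L_1,L_2$ are called $c_1,c_2$, and the upper bound on $c_k$ is strict. The relation $y^k-x^k\to0$ is deduced there from the first term on the right of (7). That deduction needs the coefficient of this term to stay away from zero, which a strict bound on each $c_k$ does not ensure. The constant in (10) does not depend on $c_k$, so our proof covers the whole range stated in [14], together with its endpoint.

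**Remark 2.2.** The condition $S_d^*\neq\emptyset$ is not displayed in [14, Theorem 2.2]. It is used in the proof there, and it follows from the solvability and pseudomonotonicity under which that paper announces its results. It cannot be omitted. Take $C=\mathbb R_+$, $l_1(x)=x$ and $f(x,y)=x(x-y)$. Then $S^*=\{0\}$, $S_d^*=\emptyset$, and (1) holds with $L_1=L_2=\frac12$. For any constant stepsize $c>0$, the iterates are $y^k=tx^k$ and $x^{k+1}=rx^k$, where $\varphi'(t)=c$ and $\varphi'(r)=ct$. Since $\varphi'$ is increasing and $\varphi'(1)=0$, we have $r>1$ and $x^k\to+\infty$.

## 3 The interior extragradient algorithm with linesearch

The second algorithm of [14] dispenses with (1) by means of a linesearch and a projection, following Konnov [9] and Tran, Muu and Nguyen [15]. In this section $\nu>\mu>0$ are arbitrary and, as in [14], we assume:

**(A)** For some open convex set $\Lambda\supset C$, the function $f$ is defined and continuous on $\Lambda\times\Lambda$, vanishes on the diagonal, and is convex in its second variable.

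We write $\partial_2f(u,v)$ for the subdifferential of $f(u,\cdot)$ at $v$, and $P_C$ for the Euclidean projection onto $C$. Under (A), the sets $\partial_2f(u,v)$ are nonempty, and they are uniformly bounded for $u,v$ in a compact set $K\subset C$. Indeed, if the closed $r$-neighborhood $K_r$ of $K$ lies in $\Lambda$, then each nonzero $g\in\partial_2f(u,v)$ satisfies
$$r\|g\|\le f(u,v+rg/\|g\|)-f(u,v)\le2\max_{K\times K_r}|f|.\tag{11}$$

**Algorithm IPLE.**

**Step 0.** Fix $x^0\in\operatorname{int}C$, numbers $\alpha,\theta,\tau\in(0,1)$, stepsizes $c_k>0$, and $\gamma_k\in(0,2)$ with $\liminf\gamma_k(2-\gamma_k)>0$. Put $k=0$.

**Step 1.** Compute $y^k$ by (4), and stop if $y^k=x^k$.

**Step 2.** Put $\delta_k=D(y^k,x^k)/c_k$ and, for $t\in[0,1]$,
$$z^k(t)=x^k+t(y^k-x^k),\qquad\psi_k(t)=f(z^k(t),x^k)-f(z^k(t),y^k).$$
Let $t_k$ be the first of $1,\theta,\theta^2,\dots$ with $\psi_k(t_k)\ge\alpha\delta_k$, and put $z^k=z^k(t_k)$.

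**Step 3.** With any $g^k\in\partial_2f(z^k,x^k)$, put
$$x^{k+1}=(1-\tau)x^k+\tau P_C\Big(x^k-\gamma_k\frac{f(z^k,x^k)}{\|g^k\|^2}\,g^k\Big),$$
and repeat from Step 1 with $k+1$ in place of $k$.

The following is Theorem 3.1 of [14], again with the condition $S_d^*\ne\emptyset$ made explicit.

**Theorem 3.1.** *Suppose that (A) holds, $S_d^*\ne\emptyset$, and $0<c\le c_k\le\bar c$ for all $k$. Then Algorithm IPLE is well defined. Either it stops at a solution of EP, or $\{x^k\}$ is bounded and its limit points solve EP. In the latter case, $\{x^k\}$ converges to a solution if $S_d^*=S^*$.*

*Proof.* By Proposition 2.1, the algorithm can stop only at a solution. Let $x^k\in\operatorname{int}C$ and $y^k\ne x^k$. Comparing the objective in (4) at $y^k$ and at $x^k$ gives
$$\psi_k(0)=-f(x^k,y^k)\ge\delta_k\ge\frac\nu{2\bar c}\|y^k-x^k\|_A^2>0.\tag{12}$$
Since $\psi_k$ is continuous and $\alpha<1$, the linesearch terminates. By convexity, $0=f(z^k,z^k)\le f(z^k,x^k)-t_k\psi_k(t_k)$, whence
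$$f(z^k,x^k)\ge\alpha t_k\delta_k>0.\tag{13}$$
So $x^k$ does not minimize $f(z^k,\cdot)$, and $g^k\neq0$. As $\tau<1$, the point $x^{k+1}$ lies in $\operatorname{int}C$.

Suppose now that the algorithm never stops, and let $x^*\in S_d^*$. Then
$$\langle g^k,x^k-x^*\rangle\ge f(z^k,x^k)-f(z^k,x^*)\ge f(z^k,x^k).$$
Since $\|\cdot\|^2$ is convex and $P_C$ is nonexpansive, it follows that
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\tau\gamma_k(2-\gamma_k)\frac{f(z^k,x^k)^2}{\|g^k\|^2}.\tag{14}$$
Thus $\{x^k\}$ is bounded and $f(z^k,x^k)/\|g^k\|\to0$. By (11) with $u=v=x^k$, there is a constant $M$ such that $-f(x^k,y^k)\le M\|y^k-x^k\|$ for all $k$. Then (12) shows that $\{y^k\}$ is bounded. So is $\{z^k\}$, and by (11) so is $\{g^k\}$. Hence $t_k\delta_k\to0$ by (13).

Assume that $\delta_k\ge\varepsilon>0$ along a subsequence. Along it $t_k\to0$, so for large $k$ the trial value $t_k/\theta$ was rejected. Together with (12), this gives
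$$(1-\alpha)\varepsilon\le\psi_k(0)-\psi_k(t_k/\theta).$$
The right-hand side tends to zero, because $f$ is uniformly continuous on bounded subsets of $C\times C$. This contradiction shows that $\delta_k\to0$, and so $y^k-x^k\to0$ by (12).

By Proposition 2.1, every limit point $\bar x$ lies in $S^*$. If $S_d^*=S^*$, then (14) with $x^*=\bar x$ gives $x^k\to\bar x$. ∎

**Remark 3.1.** Estimates (12)–(14) are those of [14], [15]. The use of the last rejected trial value is the standard Armijo argument (see, for example, [8]). It covers the case $t_k\to0$, which the proof in [14] does not address.
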